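# Severely Parsimonious Induction Under Recoding of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is *severely parsimonious* if every program it conjectures is of nearly minimal size for the function being learned. Case, Jain and Sharma showed that such learners can identify infinite classes of computable functions, although never an infinite r.e. class. In their examples the data announce the size of their own minimal program. This paper asks whether any infinite class remains severely parsimoniously learnable under *every* computable recoding of the data.

Such classes exist. For one explicit class, a learner can be computed from the recoding, and each of its conjectures is at most a constant number of bits longer than the shortest correct program. Every infinite r.e. class has an infinite subclass that withstands all recodings, and some classes that withstand all recodings lie in no r.e. class.

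All inclusions between the resulting criteria with anomalies and mind changes are determined. The mind change hierarchy is strict. The anomaly hierarchy, which has only one level when parsimony is not required, has exactly two. For non-revolutionary learners, in contrast, only finite classes withstand all recodings.

# 1 Introduction

In Gold's model of induction [10], a machine reads the values $f(0),f(1),\dots$ of a computable function and conjectures programs. It **Ex**-*identifies* $f$ if its conjectures converge to a program for $f$. Freivalds [8] and Chen [6] studied machines whose final conjecture has nearly minimal size. Case, Jain and Sharma [3], in a study of induction without paradigm shifts, imposed this demand on every conjecture.

We take the size of a program to be its index, and write $\mathrm{MinProg}(f)$ for the least program for $f$.

**Definition 1** [3] A machine is *severely parsimonious* on a class $\mathcal S$, with recursive *fudge factor* $h$, if for each $f\in\mathcal S$ all its conjectures on $f$ are at most $h(\mathrm{MinProg}(f))$. **SpEx** consists of the classes $\mathcal S$ that are **Ex**-identified by a machine severely parsimonious on $\mathcal S$.

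There are infinite classes in **SpEx**, but none contains an infinite r.e. class [3, Theorem 15 and Corollary 13]. The positive examples depend heavily on how the data are presented. Theorem 15 of [3], for instance, uses constant functions whose value is their own minimal program in a specially built programming system. By counting, these values meet every interval $[3^m,3^{m+1})$. Thus an observer who records only the integer part of the base 3 logarithm sees an infinite r.e. class, and cannot be severely parsimonious.

Bārzdiņš proposed a test for this kind of dependence, which was developed by Fulk [9]. The admissible recodings are the *general recursive operators*, that is, the effective transformations taking total functions to total functions.

**Definition 2** [9, 11] For a criterion $\mathbf I$, the collection $\mathbf{RobustI}$ consists of the classes $\mathcal S$ such that $\Theta(\mathcal S)\in\mathbf I$ for every general recursive operator $\Theta$.

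Our question is whether **RobustSpEx** contains an infinite class. The difficulty is that recoding can destroy information. If $\Theta(f)$ has a much smaller program than $f$, the learner must keep to the smaller size from its first conjecture onward.

The closest earlier results concern robustness without size constraints. Fulk [9] refuted Bārzdiņš' conjecture that every class in **RobustEx** is contained in an r.e. class. He also observed that anomalies give no advantage in robust learning. Jain, Smith and Wiehagen [11] proved that the mind change hierarchy is robustly strict. Versions in which the learner is computed from the operator are studied in [11, 4]; see [12] for a survey. The still stronger hyperrobustness of Ott and Stephan [13] is unsuitable here, since it requires a single machine to learn all the constant functions.

There is also a related phenomenon in Kolmogorov complexity. Solovay used halting times to build a computable upper bound on prefix-free complexity that is tight infinitely often; see [2]. We too use halting times, but our bounds must be tight on all recodings of a single class.

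Our results are the following.

- There is an explicit infinite class in **RobustSpEx** for which the fudge factor is always linear, and both learner and fudge factor can be computed from the operator (Theorem 8). Linear growth is the least possible, since the last conjecture is at least $\mathrm{MinProg}(f)$.
- For each $b$, some class is robustly and severely parsimoniously learnable with $b+1$ mind changes, but is not learnable with $b$ mind changes even with finitely many anomalies and no size constraint (Theorem 9). This strengthens both Theorem 26 of [3] and the mind change hierarchy of [11].
- A bounded number of anomalies gives no advantage, but an unbounded finite number does (Corollary 12 and Theorem 13). Thus Fulk's collapse fails under severe parsimony.
- The other constraint of [3], that of being non-revolutionary, is robustly satisfiable only for finite classes (Theorem 14).
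- Bārzdiņš' conjecture remains false under severe parsimony (Theorem 16).
- Every infinite r.e. class has an infinite subclass in **RobustSpEx**, with identification by enumeration as the learning method (Theorem 18). Here the dependence on the operator cannot always be made effective (Corollary 20).

Section 2 collects notation and the facts about halting times that we need. Section 3 constructs the basic class and treats mind changes and anomalies. Section 4 deals with non-revolutionary learners and completes the comparison of the criteria. Section 5 concerns r.e. classes.

# 2 Notation and Preliminaries

We follow [14] for recursion theory. $N$ is the set of natural numbers and $\mathcal R$ the class of total computable functions. An *r.e. class* is the set of members of a uniformly recursive sequence of total functions. We write $f[n]$ for the string $f(0)\cdots f(n-1)$, and $\sigma\subset f$ if $\sigma$ is an initial segment of $f$. For distinct total $f,g$, let $\delta(f,g)$ be the least $x$ with $f(x)\ne g(x)$. A function is *binary* if its values lie in $\{0,1\}$, and ZERO is the constant function 0. For $j\ge1$, let $\nu(j)$ be the exponent of 2 in $j$. Then $\nu(j)<j$, and $\nu$ takes every value infinitely often.

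## 2.1 Programs, Operators and Criteria

The criteria of [3] do not depend on the acceptable programming system. We therefore let $\varphi$ be a *Kolmogorov numbering* [15]: every effective numbering of partial recursive functions has a linearly bounded recursive translation into $\varphi$. Coding $(e,i)$ as $2^e(2i+1)$ gives the form of this property that we use. For each uniformly partial recursive family $\eta_{e,i}$ there are recursive functions $p$ and $c$ with

$$\varphi_{p(e,i)}=\eta_{e,i}\qquad\text{and}\qquad p(e,i)\le c(e)(i+1). \tag{1}$$

Informally, a function computed by a fixed procedure from a number $i$ has a program of size $O(i+1)$, and the constant can be computed from the procedure.

Fudge factors are taken to be nondecreasing. A fudge factor is *linear* if it has the form $c(x+1)$. In binary notation, conjectures then exceed the minimal length by only a constant. Statements about linear fudge factors hold in all Kolmogorov numberings if they hold in one.

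A *recursive operator* is given by an oracle machine and maps total functions to partial functions. It is *general recursive* if all its values are total. By König's lemma, an index of a general recursive $\Theta$ yields an increasing recursive function $u$ such that, for binary $f$, the computation of $\Theta(f)[n]$ reads only $f[u(n)]$. We call $u$ the *use function* of $\Theta$. For binary $f,f'$,

$$f[s]=f'[s]\ \text{ and }\ \Theta(f)(d)\ne\Theta(f')(d)\quad\Longrightarrow\quad u(d+1)>s. \tag{2}$$

Learning machines are total, and may answer "?" before their first conjecture. Let $a,b\in N\cup\{*\}$, where $*$ stands for "finitely many" and exceeds every number. We write $\eta=^af$ if $\eta$ is undefined or differs from $f$ at no more than $a$ arguments. A machine $\mathbf{Ex}^a_b$-*identifies* $f$ if it converges on $f$, with at most $b$ mind changes, to some $p$ with $\varphi_p=^af$ [5]. Adding severe parsimony gives $\mathbf{SpEx}^a_b$ [3]. An omitted superscript is 0 and an omitted subscript is $*$.

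**Definition 3** $\mathcal S$ is *uniformly robustly severely parsimonious* if, from an index of any general recursive $\Theta$, one can compute a machine and a program for a fudge factor witnessing $\Theta(\mathcal S)\in\mathbf{SpEx}$.

Finitely many exceptional functions can be absorbed at the price of one mind change.

**Lemma 4** *Let $\mathcal Y\subseteq\mathcal R$ be finite. If $\mathcal S-\mathcal Y\in\mathbf{SpEx}^a_0$ with a linear fudge factor, then $\mathcal S\in\mathbf{SpEx}^a_1$ with a linear fudge factor.*

PROOF. Wait until the input is long enough to distinguish the members of $\mathcal Y$ from one another. As long as one of them agrees with the data, conjecture a fixed program for it. Once none does, follow the machine for $\mathcal S-\mathcal Y$, retaining any earlier conjecture while that machine answers "?". ∎

## 2.2 True Stages

Fix a recursive enumeration $k_1,k_2,\dots$, without repetitions, of $\{e\mid\varphi_e(0)\text{ is defined}\}$ such that $\varphi_{k_s}(0)\le s$. To obtain one, delay each program as necessary and fill idle stages with fresh programs for ZERO.

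Following Dekker [7], call $s\ge1$ a *true stage* if $k_r>k_s$ for all $r>s$. There are infinitely many true stages. A program with $\varphi_e(0)>s$ is enumerated after stage $s$. Hence

$$s\text{ is true and }\varphi_e(0)>s\quad\Longrightarrow\quad e>k_s. \tag{3}$$

This is the familiar busy beaver property; compare [1]. We need a version of it for the place where two functions first differ.

**Lemma 5** *From a program for a recursive function $u$ one can compute a constant $c$ with the following property. If $s$ is true, $g,g'\in\mathcal R$ are distinct, and $u(\delta(g,g')+1)>s$, then*
$$k_s\le c\,\bigl(\max(\mathrm{MinProg}(g),\mathrm{MinProg}(g'))+1\bigr).$$

PROOF. Let $D_\ell$ consist of the $d$ for which two programs below $2^\ell$ are both defined on $\{0,\dots,d\}$, agree below $d$, and disagree at $d$. These sets are uniformly r.e. The initial segments of the functions $\varphi_p$, $p<2^\ell$, form a tree that is a union of $2^\ell$ chains. This tree has fewer than $2^\ell$ branching nodes, and each member of $D_\ell$ is the length of one of them. Thus $\mathrm{card}(D_\ell)<2^\ell$.

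For $i<2^\ell$, let $\eta_{2^\ell+i}$ be the constant function $u(d+1)$, where $d$ is the $(i+1)$-st number enumerated into $D_\ell$, if there is one. By (1), it has a program at most $c_02^{\ell+1}$, with $c_0$ computable from the program for $u$.

Let $m$ be the maximum in the statement, and choose $\ell$ with $m<2^\ell\le2(m+1)$. Then $\delta(g,g')\in D_\ell$, and (3) gives $k_s<4c_0(m+1)$. ∎

We next select a sparse sequence of true stages that a learner can approximate. Let $m\in N\cup\{\infty\}$. A stage $s$ with $1\le s\le m$ *looks true at $m$* if $k_r>k_s$ for all stages $r$ with $s<r\le m$. The *$m$-chain* $s_0<s_1<\cdots$ is defined, for as long as possible, by

$$s_0=0,\qquad s_{i+1}=\min\{s>s_i\mid s\text{ looks true at }m\text{ and }k_s>2^{s_i}\}.$$

For finite $m$ it is finite and computable from $m$. The $\infty$-chain is infinite, and we denote it by $t_0<t_1<\cdots$. Put $k_0=0$ and $\kappa_j=k_{t_j}$. The numbers $\kappa_j$ increase, and

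$$\kappa_j>2^{t_{j-1}}\ge j\qquad(j\ge1). \tag{4}$$

**Lemma 6** *If $m\ge t_j$, then the $m$-chain begins with $t_0,\dots,t_j$.*

PROOF. Let $j\ge1$, and suppose $s<t_j$ looks true at $m$. Then $k_s<k_r$ for $s<r\le t_j$, and $k_s<k_{t_j}<k_r$ for $r>t_j$. So $s$ is true. Among the stages up to $t_j$, those that look true at $m$ are therefore exactly the true ones. ∎

In particular, $j$ and $t_0,\dots,t_j$ can be computed from $t_j$, and hence also from $\kappa_j$. The function $j\mapsto t_j$ is recursive in the halting problem.

**Lemma 7** *Let $u$ be recursive and $C$ a constant. There is a $j_0$ such that, for all $j>j_0$, any distinct $g,g'\in\mathcal R$ with programs at most $C(t_{j-1}+1)$ satisfy $u(\delta(g,g')+1)\le t_j$.*

PROOF. A counterexample at $j$ gives $2^{t_{j-1}}<c\,(C(t_{j-1}+1)+1)$, by (4) and Lemma 5. This holds for only finitely many $j$. ∎

# 3 Robust Severely Parsimonious Identification

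Given the $m$-chain $s_0,s_1,\dots$, define binary functions by $f^m_0=\mathrm{ZERO}$ and

$$f^m_i(x)=\begin{cases}f^m_{\nu(i)}(x),&\text{if }x<s_i;\\ 1-f^m_{\nu(i)}(x),&\text{otherwise.}\end{cases}$$

Write $f_i$ for $f_i^\infty$, and let $\mathcal B=\{f_j\mid j\in N\}$. By Lemma 6, $f_i^m=f_i$ whenever $m\ge t_i$. For $j\ge1$,

$$f_j[t_j]=f_{\nu(j)}[t_j], \tag{5}$$

and these two functions disagree at all remaining arguments. In particular, the $f_j$ with $j$ odd are distinct, so $\mathcal B$ is infinite.

We call $j$ a *child* of $\nu(j)$. The *ancestors* of $j$ are $j,\nu(j),\nu(\nu(j)),\dots,0$, and its *depth* is the number of its nonzero ancestors.

**Theorem 8** *$\mathcal B$ is uniformly robustly severely parsimonious, with linear fudge factors.*

The idea is that an operator has two options with $f_j$. It may give $f_j$ the same image as $f_{\nu(j)}$, in which case no new program is needed. Otherwise the two images first differ at a place from which a bound on $t_j$ can be computed. That forces the new image to have only large programs.

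PROOF. Let $\Theta$ be general recursive with use function $u$, and put $g_j=\Theta(f_j)$. The function $g_j$ can be computed from either $t_j$ or $\kappa_j$. By (1), there are a constant $C$ and a recursive function $P$ such that

$$\mathrm{MinProg}(g_j)\le C(t_j+1),\qquad \varphi_{P(\kappa_j)}=g_j,\qquad P(k)\le C(k+1) \tag{6}$$

for all $j$ and $k$. Define a machine as follows.

**begin** {Definition of $\mathbf M(\tau)$}

1. Let $m=u(|\tau|)$, and compute the $m$-chain $s_0,\dots,s_r$.
2. If $\tau\subset\Theta(f_i^m)$ for some $i\le r$, output $P(k_{s_i})$ for the least such $i$.
3. Otherwise output $P(0)$.

**end**

Fix $w=g_l$, and let $i(n)=\min\{i\mid w[n]\subset g_i\}$. We claim that

$$\mathbf M(w[n])=P(\kappa_{i(n)}). \tag{7}$$

Let $m=u(n)$, and let $p$ be the largest ancestor of $l$ with $t_p\le m$. Applying (5) to the larger ancestors gives $f_p[m]=f_l[m]$. Hence $w[n]\subset g_p$, so $i(n)\le p$. By Lemma 6, $s_i=t_i$ and $f_i^m=f_i$ for all $i\le p$. This proves (7).

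The sequence $i(n)$ is nondecreasing and converges to the least $j$ with $g_j=w$. Thus $\mathbf M$ identifies $w$, and all its conjectures on $w$ are at most $C(\kappa_j+1)$.

It remains to bound $\kappa_j$ when $j\ge1$. By minimality of $j$, we have $w\ne g_{\nu(j)}$. By (2) and (5), $u(\delta(w,g_{\nu(j)})+1)>t_j$. Lemma 5, (6) and (4) now give

$$\kappa_j\le c\bigl(\mathrm{MinProg}(w)+C(t_{j-1}+1)+1\bigr)\le c\,\mathrm{MinProg}(w)+c\bigl(C(\log_2\kappa_j+1)+1\bigr).$$

Choose $c'$ so that $c(C(\log_2k+1)+1)\le k/2$ for all $k\ge c'$. Then
$$\kappa_j\le\max(c',\,2c\,\mathrm{MinProg}(w)),$$
which gives a linear fudge factor. Finally, $u$, $P$, $C$, $c$ and $c'$ were all obtained effectively from an index of $\Theta$. ∎

## 3.1 Mind Changes

Let $\mathcal B_b=\{f_j\mid j\text{ has depth at most }b\}$.

**Theorem 9** *For each $b\in N$, $\mathcal B_{b+1}\in\mathbf{RobustSpEx}_{b+1}-\mathbf{Ex}^*_b$. The fudge factors can be taken to be linear.*

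PROOF. Keep the notation of the preceding proof, and take $j_0$ from Lemma 7 for $u$ and $C$. We first show that, on $w=g_l$, every value $i=i(n)>j_0$ is an ancestor of $l$.

Let $p$ be the least ancestor of $l$ with $w[n]\subset g_p$. Then $i\le p$. Suppose $i<p$. By the choice of $p$, the number $d=\delta(g_{\nu(p)},g_p)$ exists and is less than $n$. Since $g_i[n]=g_p[n]$, also $d=\delta(g_{\nu(p)},g_i)$. The last two functions have programs at most $C(t_{p-1}+1)$, by (6). But $u(d+1)>t_p$, by (2) and (5). This contradicts Lemma 7, so $i=p$.

Choose $n_0$ so large that any two distinct functions among $g_0,\dots,g_{j_0}$ differ below $n_0$. Let $\mathbf M'$ answer "?" on inputs shorter than $n_0$ and follow $\mathbf M$ on the others. For $n\ge n_0$, the sequence $i(n)$ takes at most one value in $\{0,\dots,j_0\}$. Indeed, two such values would index the same function, and the larger would never be chosen. All other values are nonzero ancestors of $l$. Hence the number of mind changes of $\mathbf M'$ on $g_l$ is at most the depth of $l$.

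The lower bound is the usual argument from accumulation points. Suppose a machine $\mathbf{Ex}^*$-identifies $\mathcal B_{b+1}$, and let $i$ have depth at most $b$. Let $\sigma\subset f_i$ be any segment on which the machine has reached its final conjecture for $f_i$. There is a child $j$ of $i$ with $t_j>|\sigma|$. Then $\sigma\subset f_j$ and $f_j\ne^*f_i$, so on $f_j$ the machine changes its mind after $\sigma$. Starting at $i=0$ and repeating this with longer and longer segments forces $b+1$ mind changes on a member of $\mathcal B_{b+1}$. ∎

**Corollary 10** *For each $a\in N\cup\{*\}$,*
$$\mathbf{RobustSpEx}^a_0\subsetneq\mathbf{RobustSpEx}^a_1\subsetneq\cdots\subsetneq\mathbf{RobustSpEx}^a_*.$$

## 3.2 Anomalies

Let $\Gamma$ be the general recursive operator for which $\Gamma(g)(x)$ is the code of $g[x+1]$. Adding redundancy in this way is the standard device for eliminating anomalies in robust learning [9, 11]. For a bounded number of anomalies it respects parsimony.

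**Lemma 11** *Let $a\in N$ and $b\in N\cup\{*\}$. If $\Gamma(\mathcal S)\in\mathbf{SpEx}^a_b$, then $\mathcal S\in\mathbf{SpEx}_b$.*

PROOF. Let $\mathrm{vote}(p)$ be a program that, on input $x$, runs $\varphi_p$ in parallel on $x,\dots,x+2a$ and decodes the results as strings. It outputs the first value that $a+1$ of these strings have at position $x$. If $\varphi_p=^a\Gamma(g)$, then $\mathrm{vote}(p)$ computes $g$.

On $g[n]$, run the given learner on $\Gamma(g)[n]$ and apply vote to its conjecture. This adds no mind changes. It preserves severe parsimony because vote is recursive and $\mathrm{MinProg}(\Gamma(g))$ is bounded by a recursive function of $\mathrm{MinProg}(g)$. ∎

Composing an arbitrary general recursive operator with $\Gamma$ gives the following.

**Corollary 12** *For $a\in N$ and $b\in N\cup\{*\}$, $\mathbf{RobustSpEx}^a_b=\mathbf{RobustSpEx}_b$.*

Without a size constraint, $\Gamma$ also eliminates an unbounded finite number of anomalies. One finds in the limit a point beyond which the conjectured program gives no wrong values, and builds that point into a new program. The point may be very large, however. The next theorem shows that no other method avoids this cost.

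**Theorem 13** *There is a class in $\mathbf{RobustSpEx}^*_1$ that belongs to no $\mathbf{SpEx}^a$ with $a\in N$.*

PROOF. We construct $\mathcal D\in\mathbf{RobustSpEx}^*_1-\mathbf{SpEx}$. Then $\Gamma(\mathcal D)$ is as required, by Lemma 11 and closure of the general recursive operators under composition.

Let $\chi_y$ be the characteristic function of $\{y\}$. Let $\mathbf M_e$ be the $e$-th partial recursive map from strings to $N\cup\{?\}$. For $j\ge1$ we choose $y_j\in[t_j,2t_j]$, and put $\mathcal D=\{\chi_{y_j}\mid j\ge1\}$.

**begin** {Definition of $y_j$, where $\nu(j)=\langle e,e'\rangle$}

1. If $\varphi_{e'}(\kappa_j^2)$ is undefined, let $y_j=t_j$ and stop. Otherwise let $v=\varphi_{e'}(\kappa_j^2)$.
2. If $\mathbf M_e(\chi_y[n])$ is a number greater than $v$ for some $y\in[t_j,2t_j]$ and some $n$, let $y_j$ be the first such $y$ found by a fixed dovetailed search, and stop.
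3. Let $y_j$ be the least $y\in[t_j,2t_j]$ such that no $\varphi_p$ with $p\le v$ extends $\chi_y[2t_j+1]$. If there is none, let $y_j=t_j$.

**end**

This definition is recursive in the halting problem. Hence $y_j=\lim_x y_{j,x}$ for some total recursive approximation $y_{j,x}$.

We first show $\mathcal D\notin\mathbf{SpEx}$. Suppose $\mathbf M_e$ identifies $\mathcal D$ with fudge factor $h=\varphi_{e'}$. Take a sufficiently large $j$ with $\nu(j)=\langle e,e'\rangle$.

*Case 1:* $y_j$ is chosen in Step 2. Then $y_j$ is obtained from $\kappa_j$ by a partial recursive procedure depending only on $e$ and $e'$. By (1), and since $j$ is large, $\mathrm{MinProg}(\chi_{y_j})\le\kappa_j^2$. But $\mathbf M_e$ conjectures a program greater than $h(\kappa_j^2)$ on this function, contrary to parsimony.

*Case 2:* $y_j$ is chosen in Step 3. Let $\ell=\lceil\log_2\kappa_j\rceil$. By (1), the constant function $h(4^\ell)+1$ has a program of size $O(\ell)$, hence one at most $\kappa_j$. By (3), $v+1\le h(4^\ell)+1\le t_j$. There are $t_j+1$ candidates in Step 3, and each of the $v+1$ programs excludes at most one. Thus $\chi_{y_j}$ has no program at most $v$. Since Step 2 did not apply, all conjectures of $\mathbf M_e$ on this function are at most $v$, so it is not identified.

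We now show $\mathcal D\in\mathbf{RobustSpEx}^*_1$. Let $\Theta$ be general recursive with use function $u$, and put $z=\Theta(\mathrm{ZERO})$. By (1), there is a recursive $Q$ with $Q(j)=O(j+1)$ and
$$\varphi_{Q(j)}(x)=\Theta(\chi_{y_{j,x}})(x).$$
Then $\varphi_{Q(j)}=^*\Theta(\chi_{y_j})$.

On input $w\ne z$, the learner waits until it sees $d=\delta(w,z)$, and computes the $u(d+1)$-chain $s_0,\dots,s_r$. It looks for the least $i\ge1$ such that $w[d+1]\subset\Theta(\chi_y)$ for some $y\in[s_i,2s_i]$. Its only conjecture is $Q(i)$.

Suppose $w=\Theta(\chi_{y_j})\ne z$. By (2), $u(d+1)>t_j$, so the chain begins with $t_0,\dots,t_j$. Hence $i$ exists and $i\le j$. If $i<j$, then $d=\delta(z,\Theta(\chi_y))$ for some $y\le2t_{j-1}$, and both of these functions have programs of size $O(t_{j-1}+1)$. Lemma 7 excludes this for large $j$.

So for large $j$ the conjecture is $Q(j)$. By (4) and Lemma 5 applied to $w$ and $z$,
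$$j\le\kappa_j=O(\mathrm{MinProg}(w)+1).$$
Lemma 4 takes care of $z$ and the finitely many small $j$. ∎

# 4 Robust Non-Revolutionary Identification

A machine is *non-revolutionary* [3] if there is a recursive $h$ such that, on each computable function, its largest conjecture is at most $h$ of its smallest. Adding this requirement to $\mathbf{Ex}^a_b$ gives $\mathbf{NrEx}^a_b$.

Unlike **SpEx**, the collection **NrEx** contains infinite r.e. classes, and the two collections are incomparable [3]. Under recoding, it is the non-revolutionary constraint that becomes prohibitive.

**Theorem 14** *$\mathbf{RobustNrEx}^*$ consists exactly of the finite subclasses of $\mathcal R$.*

PROOF. Finite classes clearly belong to it. For the converse we use the observation behind [3, Theorem 32]. Once a non-revolutionary machine has made a conjecture on $\sigma$, it has only finitely many conjectures available on extensions of $\sigma$. Among the functions extending $\sigma$, it therefore identifies only finitely many up to $=^*$.

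Suppose $\mathcal S\in\mathbf{RobustNrEx}^*$ is infinite, and let $\mathbf M$ witness $\Gamma(\mathcal S)\in\mathbf{NrEx}^*$. For total $f$, let $\sigma_f$ be the shortest initial segment of $\Gamma(f)$ on which $\mathbf M$ makes a conjecture, if there is one. Distinct functions have $\Gamma$-images that differ almost everywhere. So $f\mapsto\sigma_f$ is finite-to-one on $\mathcal S$.

Fix $g\in\mathcal S$, and define

$$\Theta(f)(x)=\begin{cases}1+\Gamma(f)(x),&\text{if }\sigma_f\text{ exists, has code at most }x,\text{ and differs from }\sigma_g;\\0,&\text{otherwise.}\end{cases}$$

The condition involves only finitely many strings, so $\Theta$ is general recursive. Now $\Theta(g)=\mathrm{ZERO}$. Moreover, every initial segment of ZERO is extended by infinitely many members of $\Theta(\mathcal S)$ that pairwise differ almost everywhere. A learner for $\Theta(\mathcal S)$ must make a conjecture on one of these segments, and so cannot be non-revolutionary. ∎

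We can now compare all the robust severely parsimonious criteria. Without robustness, the corresponding inclusion holds exactly when $a\le a'$ and $b\le b'$ [3, Corollary 28].

**Corollary 15** *For $a,b,a',b'\in N\cup\{*\}$,*
$$\mathbf{RobustSpEx}^a_b\subseteq\mathbf{RobustSpEx}^{a'}_{b'}\iff b=0\ \vee\ \bigl[\,b\le b'\wedge(a\ne*\ \vee\ a'=*)\,\bigr].$$

PROOF. A machine that always keeps its first conjecture is non-revolutionary. By Theorem 14, $\mathbf{RobustSpEx}^a_0$ therefore consists of the finite classes, which belong to every criterion in the statement. For $b>0$, sufficiency follows from Corollary 12, and necessity from Theorems 9 and 13. ∎

# 5 Robust Severe Parsimony and Enumeration

## 5.1 Classes Outside Every R.E. Class

The classes $\mathcal B$ and $\mathcal D$ consist of eventually constant functions, so each is contained in an r.e. class. Counterexamples to Bārzdiņš' conjecture for **Ex** are known [9, 11, 4]. We now give one that is severely parsimonious.

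**Theorem 16** *There is a class $\mathcal S\in\mathbf{RobustSpEx}_1$ that is contained in no r.e. class. The fudge factors can be taken to be linear.*

PROOF. For $e,s\in N$, define binary strings $\rho_0,\rho_1,\dots$ as follows. Let $\rho_0=0^s1$. If $\varphi_e(\langle i,|\rho_i|\rangle)$ halts in exactly $y$ steps, let $\rho_{i+1}=\rho_i\beta0^y$, where $\beta$ is the least bit different from the computed value. Put

$$F_{e,s}=\begin{cases}\{\bigcup_i\rho_i\},&\text{if all }\rho_i\text{ are defined};\\ \{\rho_i0^\infty,\ \rho_i10^\infty\},&\text{if }\rho_i\text{ is the last one defined.}\end{cases}$$

Let $\rho^{(m)}$ be the last string obtained when we allow at most $m$ rounds and at most $m$ steps per computation. Then $f\in F_{e,s}$ if and only if, for every $m$, the string $f[m]$ is an initial segment of $\rho^{(m)}0^\infty$ or of $\rho^{(m)}10^\infty$. So $F_{e,s}$ is the set of infinite paths of a binary tree that is recursive uniformly in $e,s$. By König's lemma, for each general recursive $\Theta$ the relation

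$$\text{no }f\in F_{e,s}\text{ satisfies }\tau\subset\Theta(f) \tag{8}$$

is r.e. in $e,s,\tau$.

For $n\ge1$, let *block $n$* consist of the $n\cdot n!$ numbers $j$ with $n!\le j<(n+1)!$. For $j$ in this block put $e(j)=\nu(n)$ and $F_j=F_{e(j),t_j}$. If $\varphi_{e(j)}$ is total, $F_j$ has a single member $\xi_j$. This function begins with $t_j$ zeros, and can be computed from either $t_j$ or $\kappa_j$ by a procedure independent of $j$.

Fix a general recursive $\Theta$ with use function $u$, and put $z=\Theta(\mathrm{ZERO})$. If $\Theta(f)\ne z$, call $\delta(\Theta(f),z)$ the *exit point* of $f$. Call $j$ *good for $\Theta$* if $\varphi_{e(j)}$ is total and $\xi_j$ does not share an exit point with any member of $F_1\cup\dots\cup F_{j-1}$.

*Claim.* If $n$ is sufficiently large and $\varphi_{\nu(n)}$ is total, then fewer than $2\cdot n!$ members of block $n$ fail to be good for $\Theta$.

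Suppose $i<j$ lie in the block and $\xi_i,\xi_j$ have the same exit point $d$. Then $u(d+1)>t_j$ by (2), while $d$ is the first difference of two functions, $\Theta(\xi_i)$ and $z$, with programs of size $O(t_{j-1}+1)$. Lemma 7 excludes this for large $n$. So the exit points within the block are distinct. The earlier blocks contribute fewer than $2\cdot n!$ functions, each of which spoils at most one member of block $n$. This proves the claim.

List, noneffectively, all general recursive operators as $\Theta_1,\Theta_2,\dots$ and all programs for total functions as $e_1,e_2,\dots$. For each $q$, take a sufficiently large $n>2q$ with $\nu(n)=e_q$. By the claim, block $n$ contains a number $j_q$ that is good for each of $\Theta_1,\dots,\Theta_q$. Let
$$\mathcal S=\{\xi_{j_q}\mid q\ge1\}.$$

Every r.e. class has the form $\{\lambda x.\varphi_{e_q}(\langle i,x\rangle)\mid i\in N\}$ for some $q$. The function $\xi_{j_q}$ differs from its $i$-th member at $|\rho_i|$. Hence $\mathcal S$ lies in no r.e. class.

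It remains to learn $\Theta(\mathcal S)$. On input $w\ne z$, the learner waits until it sees $d=\delta(w,z)$. It sets $m=u(d+1)$ and computes the $m$-chain $s_0,\dots,s_r$. While reading further data, it searches for $i\in\{1,\dots,r\}$ with the following two properties.

- (A) One of the strings $\rho$ constructed for $(e(i),s_i)$ has length at least $m$ and satisfies $w[d+1]\subset\Theta(\rho0^\infty)$.
- (B) For $1\le i'<i$, no $f\in F_{e(i'),s_{i'}}$ satisfies $w[d+1]\subset\Theta(f)$.

Both properties are r.e., the second by (8). If (A) holds for $i$, then the members of $F_{e(i),s_i}$ have images extending $w[d+1]$, so (B) fails for every larger index. Thus at most one $i$ has both properties.

Suppose $w=\Theta(\xi_j)\ne z$ and $j$ is good for $\Theta$. Then $m>t_j$, the chain begins with $t_0,\dots,t_j$, and $i=j$ satisfies (A) and (B). The learner thus finds $k_{s_i}=\kappa_j$. Using (1), it conjectures a program for $w$ of size $O(\kappa_j)$. Lemma 5, applied to $w$ and $z$, gives $\kappa_j=O(\mathrm{MinProg}(w)+1)$.

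All but finitely many $j_q$ are good for $\Theta$, so Lemma 4 completes the proof. ∎

## 5.2 Classes Inside a Given R.E. Class

The constructions so far rely on accumulation at ZERO. A class such as that of the constant functions has no accumulation point, and needs a different method. We thin out the class once for each operator, keeping the remaining indices large in a probabilistic sense. The passage to convex combinations below is modeled on Mazur's lemma from functional analysis.

A *distribution* is a rational-valued probability measure on $N$ with finite support. A sequence of distributions is *advancing* if each support lies entirely below the next. Call $W\subseteq N$ *thick* if there are a rational $\theta>0$ and a recursive advancing sequence $(\mu_n)$ with $\mu_n(W)\ge\theta$ for all $n$. The set $N$ is thick, and thick sets are infinite.

**Lemma 17** *Let $W$ be co-r.e. and thick, and let $(\eta_x)$ be a uniformly recursive sequence of total functions. There are a co-r.e. thick set $W'\subseteq W$, a finite $\mathcal Y\subseteq\mathcal R$, and a recursive $H$ such that every $x\in W'$ satisfies*
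$$\eta_x\in\mathcal Y\quad\text{or}\quad x\le H(\mathrm{MinProg}(\eta_x)).$$

PROOF. Let $\theta$ and $(\mu_n)$ witness thickness, and put $\varepsilon=\theta/3$. An *$n$-mixture* is a rational convex combination of finitely many $\mu_m$ with $m\ge n$. Every mixture gives $W$ mass at least $\theta$.

A subset $X$ of the support of a distribution $\mu$ is *$\gamma$-spread* if $\mu(\{x\in X\mid\eta_x=g\})\le\gamma$ for every function $g$. Equivalently, there is an $\ell$ such that $\mu(\{x\in X\mid\eta_x[\ell]=\sigma\})\le\gamma$ for every string $\sigma$. For rational $\gamma$ this is an r.e. property, with $\ell$ as a witness.

Call $r$ *attainable* if, for all $n$ and all $\gamma>0$, some $n$-mixture has a $\gamma$-spread set of mass at least $r$. Zero is attainable, and no number above 1 is. Let $r$ be the largest attainable integer multiple of $\varepsilon$.

By searching, we obtain a recursive advancing sequence $(\mu'_n)$, where $\mu'_n$ is an $n$-mixture, together with sets $X_n$ and witnesses $\ell_n$. Each $X_n$ is $\varepsilon/(n+1)$-spread for $\mu'_n$ and has mass at least $r$.

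*Claim.* There is a finite $\mathcal Y\subseteq\mathcal R$ such that $\mu'_n(\{x\notin X_n\mid\eta_x\notin\mathcal Y\})\le\varepsilon$ for all $n$.

Suppose not, and let $n_0$ and $q\ge1$ be arbitrary. For $i=1,\dots,q$ in turn, let $\mathcal Y_i$ consist of the $\eta_x$ with $x$ in the support of some $\mu'_m$, $m\le n_{i-1}$. By the supposition, there is an $n_i$ for which
$$Z_i=\{x\in\mathrm{supp}(\mu'_{n_i})-X_{n_i}\mid\eta_x\notin\mathcal Y_i\}$$
has $\mu'_{n_i}$-mass greater than $\varepsilon$. Necessarily $n_i>n_{i-1}$, and no function has indices in two different sets $Z_i$.

The average of $\mu'_{n_1},\dots,\mu'_{n_q}$ is an $n_0$-mixture. For this mixture, $\bigcup_i(X_{n_i}\cup Z_i)$ has mass at least $r+\varepsilon$ and is $\bigl(\varepsilon/(n_0+1)+1/q\bigr)$-spread. Since $n_0$ and $q$ can be arbitrarily large, $r+\varepsilon$ is attainable. This contradiction proves the claim.

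Let $W'$ consist of those $x\in W$ that lie in the support of some $\mu'_n$ and satisfy at least one of the following.

- (A) $\eta_x\in\mathcal Y$.
- (B) $x\in X_n$, and no $\varphi_p$ with $p\le n$ extends $\eta_x[\ell_n]$.

One can decide which support, if any, contains $x$, and both conditions are co-r.e. So $W'$ is co-r.e. The $n+1$ programs in (B) exclude mass at most $\varepsilon$ from $X_n$. Together with the claim, this gives $\mu'_n(W')\ge\theta-2\varepsilon=\varepsilon$. Hence $W'$ is thick.

Finally, let $H(n)=\max\mathrm{supp}(\mu'_n)$. If (B) holds, then $\mathrm{MinProg}(\eta_x)>n$, so $x\le H(n)\le H(\mathrm{MinProg}(\eta_x))$. ∎

*Identification by enumeration* [10], for a uniformly recursive list of total functions, conjectures a program for the first listed function that agrees with the data. To make the machine total, let it examine only the first $n$ entries on an input of length $n$, and keep its previous answer if none agrees. It never passes the first occurrence of the target in the list.

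**Theorem 18** *Every infinite r.e. class $\mathcal C$ has an infinite subclass $\mathcal S$ such that $\Theta(\mathcal S)\in\mathbf{SpEx}$ for every recursive operator $\Theta$ with $\Theta(\mathcal S)\subseteq\mathcal R$. In particular, $\mathcal S\in\mathbf{RobustSpEx}$. For general recursive $\Theta$, identification by enumeration of $\Theta(\mathcal C)$ is severely parsimonious on $\Theta(\mathcal S)$.*

PROOF. Let $g_0,g_1,\dots$ enumerate $\mathcal C$ without repetitions. Such an enumeration is obtained from any given one by listing a function once it has been seen to differ from all its predecessors. Let $\Theta_0,\Theta_1,\dots$ be the recursive operators. We define, noneffectively, co-r.e. thick sets $N=W_0\supseteq W_1\supseteq\cdots$ and a set $A$.

**begin** {Step $q$}

1. If $\Theta_q(g_x)$ is not total for some $x\in W_q$, put one such $x$ into $A$ and let $W_{q+1}=W_q$.
2. Otherwise choose a uniformly recursive sequence of total functions $\eta_x$ with $\eta_x=\Theta_q(g_x)$ for all $x\in W_q$. Apply Lemma 17 to $W_q$ and this sequence to obtain $W_{q+1}$.
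3. In either case, put some member of $W_{q+1}$ greater than $q$ into $A$.

**end**

The sequence in Clause 2 exists. Compute $\Theta_q(g_x)(y)$ while enumerating the complement of $W_q$, and return 0 if $x$ appears there first. When $\Theta_q$ is general recursive, we simply take $\eta_x=\Theta_q(g_x)$ for all $x$.

The class $\mathcal S=\{g_x\mid x\in A\}$ is infinite. Suppose $\Theta_q(\mathcal S)\subseteq\mathcal R$. Then Step $q$ used Clause 2; let $\mathcal Y$ and $H$ be as supplied there by Lemma 17. The set $A-W_{q+1}$ is finite. Apply identification by enumeration to the list consisting of the functions $\Theta_q(g_x)$, $x\in A-W_{q+1}$, followed by $\eta_0,\eta_1,\dots$. For general recursive $\Theta_q$ the initial part of this list is redundant, and we omit it.

With finitely many exceptions, each $w\in\Theta_q(\mathcal S)$ lies outside $\mathcal Y$ and equals $\eta_x$ for some $x\in W_{q+1}$. For such $w$ we have $x\le H(\mathrm{MinProg}(w))$, which bounds all conjectures on $w$ recursively in $\mathrm{MinProg}(w)$. The exceptional functions contribute only finitely many conjectures, and these are covered by adding a constant to the fudge factor. ∎

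For general recursive $\Theta$, the learner in Theorem 18 is computed from $\Theta$. The fudge factor is not, and in general this is unavoidable.

**Theorem 19** *If $\mathcal S$ is uniformly robustly severely parsimonious, there is a recursive $B$ such that $f(x)<B(x)$ for all $f\in\mathcal S$ and all $x$.*

PROOF. We may assume that $\mathcal S$ is infinite. Let $\mathbf L_e$ and $h_e$ be the machine and fudge factor computed from an operator index $e$. By the double recursion theorem [14], we can compute from $x$ an operator index $e$ and a program $p$ that behave as follows.

Both run the same search for a string $\tau$ on which $\mathbf L_e$ conjectures a program greater than $h_e(p)$. If the search finds $\tau$, then $\varphi_p=\tau0^\infty$. The operator with index $e$ is

$$\Theta(f)=\begin{cases}\varphi_p,&\text{if the search succeeds within }f(x)\text{ steps};\\ f,&\text{otherwise.}\end{cases}$$

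This operator is general recursive whether or not the search succeeds. If the search failed, $\Theta$ would be the identity, and $\mathbf L_e$ would identify the infinite class $\mathcal S$ using finitely many programs. So the search succeeds, in a number of steps $B(x)$ computable from $x$.

If some $f\in\mathcal S$ had $f(x)\ge B(x)$, then $\varphi_p$ would belong to $\Theta(\mathcal S)$. The conjecture $\mathbf L_e(\tau)>h_e(p)\ge h_e(\mathrm{MinProg}(\varphi_p))$ would then violate parsimony. ∎

**Corollary 20** *Some infinite class of constant functions belongs to $\mathbf{RobustSpEx}$, but no infinite class of constant functions is uniformly robustly severely parsimonious.*

# 6 Future Work

Theorems 8 and 19 leave open exactly which r.e. classes have an infinite subclass that is uniformly robustly severely parsimonious. We also do not know whether the fudge factors in Theorem 18 can always be made linear.

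That theorem covers every recursive operator that is total on the subclass. A stronger demand would be that $\Theta(\mathcal S)\cap\mathcal R\in\mathbf{SpEx}$ for every recursive operator $\Theta$. Whether an infinite class can meet this demand remains open.
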